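\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\boldsymbol x}
\newcommand{\z}{\boldsymbol z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\mathsf T}
\newcommand{\Err}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1} (#2).}

\title[Optimal rates for SA-NODEs]{Optimal Approximation Rates of Dynamical Systems by Semi-Autonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study how fast the trajectories of a semi-autonomous neural ODE with $P$ ReLU neurons can converge to those of a given system in $\R^d$. Li, Liu, Liverani and Zuazua obtained the rate $P^{-1/2}$ under a Sobolev condition whose order grows with $d$, and the best known refinement is $P^{-1/2-3/(2(d+1))}$. We prove that, for $d\ge2$, the rate $P^{-1}$ holds for every continuous field that is Lipschitz in space, and that it is optimal for this class. When the weights must stay bounded and the field lies in $\mathcal H^{d/2+2}$, we show that the optimal exponent is $\frac12+\min\{\frac2d,\frac5{2(d+1)}\}$ in every dimension. Both rates are faster than those at which the fields themselves can be approximated, and both carry over to transport equations.
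\end{abstract}

\maketitle

\section{Introduction}

\subsection{Neural ODEs}
A neural ODE \cite{chen} is a differential equation whose vector field is a neural network. Li, Liu, Liverani and Zuazua \cite{LLLZ} proposed the \emph{semi-autonomous} model (SA-NODE)
\begin{equation}\label{eq:node}
\dot\x=f_\Theta(\x,t):=\sum_{i=1}^P W_i\circ\boldsymbol\sigma(A_i^1\x+A_i^2t+B_i),\qquad \x(0)=z_0,
\end{equation}
with constant parameters, as a surrogate for a system
\begin{equation}\label{eq:ode}
\dot\z=f(\z,t),\qquad \z(0)=z_0 .
\end{equation}
One set of parameters has to reproduce, on all of $[0,T]$, every trajectory issued from a compact set $K\subset\R^d$. The relevant error is therefore
\[
\Err(f,\Theta)=\sup_{(z_0,t)\in K\times[0,T]}\|\z_{z_0}(t)-\x_{z_0}(t)\| .
\]
For $f$ Lipschitz in space, \cite[Thm.~2.1]{LLLZ} shows that this error can be made small, with no rate. If also $f\in\mathcal H^k_{\rm loc}$ with $k>(d+1)/2+2$, then \cite[Thm.~2.3]{LLLZ} gives $\Err\le CP^{-1/2}$. As observed in \cite[Rems.~2.8 and 3.6]{LLLZ}, the results of \cite{MSX,siegel} improve this to
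\begin{equation}\label{eq:old}
\Err(f,\Theta)\le CP^{-\frac12-\frac3{2(d+1)}}\qquad\text{for } f\in\mathcal H^{d/2+2}_{\rm loc}.
\end{equation}
These estimates come from approximating $f$ uniformly and applying Gr\"onwall's lemma. For the approximation of $f$, the exponent in \eqref{eq:old} is sharp \cite{MSX}. We show that it is not sharp for the trajectories.

\subsection{Main results}
Our contributions are the following.
\begin{enumerate}
\item Theorem \ref{th:lip} removes the Sobolev hypothesis from \cite[Thm.~2.3]{LLLZ} and doubles its exponent. For $d\ge2$ and $f$ Lipschitz in space, one can achieve $\Err\le C/P$. A lower bound, valid for arbitrary weights, shows that this order is optimal.
\item Theorem \ref{th:sob} treats networks whose weights are bounded independently of $P$, as are those of \cite{LLLZ}. For the class in \eqref{eq:old}, the optimal exponent is
\begin{equation}\label{eq:alpha}
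\alpha_d=\frac12+\min\Big\{\frac2d,\ \frac5{2(d+1)}\Big\}.
\end{equation}
It is strictly larger than the exponent in \eqref{eq:old} for every $d\ge1$.
\item Corollary \ref{cor:trans} transfers both upper bounds to transport equations, in all Wasserstein distances.
\end{enumerate}

\subsection{Methodology}
\emph{Lipschitz fields.} We spend $O(P)$ neurons on a fast periodic field with cells of size about $1/P$, whose orbits travel no more than one period in each direction. We divide $[0,T]$ into about $P$ steps. In each step, a bounded number of affine pulses makes the periodic field reproduce the true flow over that step, in all cells at once and to any precision. The target is encoded in the sizes and timings of the pulses. The only significant error is the excursion of size $O(1/P)$ within a step.

\emph{Bounded weights.} Here the error is controlled by the integrals of $f-f_\Theta$ along the true trajectories. These integrals are much closer to a low-dimensional space of functionals than point evaluations are. We select the neurons by a random quadrature rule that is exact on that space.

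\subsection{Related works}
After \cite{LLLZ}, SA-NODEs have been studied for interpolation and cell controllability \cite{ALZ}, for control-affine systems \cite{JG}, and over long horizons \cite{LM}. The approximation rates used there are again of order $P^{-1/2}$ and come from approximating a vector field. The preprint \cite{paths} compares description lengths and observes that a path can be cheaper to encode than its field. Theorem \ref{th:sob} establishes a gain of this kind for the width of a shallow network. We know of no earlier result that improves \eqref{eq:old} on that class.

Several of our tools are borrowed. Universality of finite families of flows, with an unbounded number of factors, is due to Cai and Duan \cite{cai,DC}. The use of staircases, Kronecker's theorem and partitions of unity to reach any accuracy with a network of fixed size comes from work on superexpressive activations \cite{yar,ZSY}. The commutator and infinite repetition arguments go back to Anderson and Mather \cite{anderson,mather}. Factorization into maps that change one coordinate is used for invertible networks in \cite{teshima}. For Theorem \ref{th:sob} we rely on the integral representation of Liu, Mao and Xu \cite{LMX}. Our quadrature rule combines weighted least squares \cite{CM} with control variates, as in \cite{naka}.

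\subsection{Outline of the Paper}
Section \ref{sec:main} fixes the notation and states the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} lists open questions.

\section{Main results}\label{sec:main}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis, $\one=\sum_ie_i$ and $Q_r=[-r,r]^d$. The activation is $\sigma(s)=\max\{s,0\}$, and $\boldsymbol\sigma$ is its componentwise version. The translation by $v$ is $\Tr_v$, and $e^{sF}$ is the time-$s$ flow of a field $F$. Products of maps are compositions, and $[a,b]=aba^{-1}b^{-1}$. Limits of maps are locally uniform. For this topology the homeomorphisms of $\R^d$ form a metrizable topological group \cite{arens}.

\subsection{Semi-Autonomous Neural ODE}
In \eqref{eq:node}, $\circ$ is the componentwise product, $W_i,A_i^2,B_i\in\R^d$ and $A_i^1\in\R^{d\times d}$. Thus the fields of width $P$ are exactly those whose components are linear combinations of at most $P$ ReLU units in $(x,t)$. We measure the weights by
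\[
\|\Theta\|=\sum_{i=1}^P\sum_{j=1}^d|(W_i)_j|\,\big\|\big((A_i^1)_j,(A_i^2)_j,(B_i)_j\big)\big\|,
\]
where the index $j$ selects a row. Note that $\Lip(f_\Theta)\le\|\Theta\|$.

\subsection{Main results}
Fix $T>0$. The first result needs only the hypothesis of the qualitative theorem in \cite{LLLZ}.

\begin{ass}\label{a1}
The field $f\colon\R^d\times[0,T]\to\R^d$ is continuous, and $f(\cdot,t)$ is $L$-Lipschitz for every $t$.
\end{ass}

\begin{theorem}\label{th:lip}
Let $d\ge2$. There are $C_d,c_d>0$, depending only on $d$, such that the following holds for all $R,M>0$.
\begin{enumerate}
\item[(i)] Let $f$ satisfy Assumption \ref{a1}, let $K\subset Q_R$ be compact, and let $M$ bound the speed of the trajectories of \eqref{eq:ode} issued from $K$. For every $P\ge C_d(1+LT)$ there is $\Theta$ of width $P$ with
\[
\Err(f,\Theta)\le C_d\,\frac{R+MT}{P}.
\]
\item[(ii)] Let $K=Q_R$. For every $P\ge1$ there is a smooth $f$, independent of $x$ and bounded by $M$, such that every $\Theta$ of width $P$ satisfies
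\[
\Err(f,\Theta)\ge c_d\,\frac{\min\{R,MT\}}{P}.
\]
\end{enumerate}
\end{theorem}

A bound $M$ as in (i) always exists, by compactness. Taking $f_\Theta=0$ for small $P$, we obtain $\Err\le C_{T,K,f}/P$ for all $P\ge1$.

For the second result we add a regularity condition. It is weaker, by more than half a derivative, than that of \cite[Thm.~2.3]{LLLZ}.

\begin{ass}\label{a2}
On each bounded subset of $\R^d\times[0,T]$, the field $f$ is the restriction of an element of $\mathcal H^{d/2+2}(\R^{d+1};\R^d)$.
\end{ass}

\begin{theorem}\label{th:sob}
Let $d\ge1$, and let $\alpha_d$ be given by \eqref{eq:alpha}.
\begin{enumerate}
\item[(i)] Let $f$ satisfy Assumptions \ref{a1}--\ref{a2}, let $K$ be compact, and let $\alpha<\alpha_d$. There is $C=C_{T,K,f,\alpha}$ such that, for every $P\ge1$, some $\Theta$ of width $P$ satisfies
\[
\|\Theta\|\le C,\qquad \Err(f,\Theta)\le CP^{-\alpha}.
\]
\item[(ii)] Let $K=Q_1$ and $B>0$. There is $c=c_{d,T,B}>0$ with the following property. For every $P\ge2$ there is a smooth, compactly supported $f$ in the unit ball of $\mathcal H^{d/2+2}(\R^{d+1};\R^d)$ such that every $\Theta$ of width $P$ with $\|\Theta\|\le B$ satisfies
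\[
\Err(f,\Theta)\ge c\,(P\log P)^{-\alpha_d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with approximation of the field]
The exponents compare as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
 & d=1&d=2&d=3&d=4&d\ge5\\\hline
\text{Estimate \eqref{eq:old}} &5/4&1&7/8&4/5&\frac12+\frac3{2(d+1)}\\
\text{Theorem \ref{th:sob} (same class, bounded weights)}&7/4&4/3&9/8&1&\frac12+\frac2d\\
\text{Theorem \ref{th:lip} (Lipschitz fields)}&-&1&1&1&1
\end{array}
\]
On the unit ball of $\mathcal H^k$ in $d+1$ variables, shallow ReLU networks cannot do better than the exponent $k/(d+1)$; see \cite{MSX}. At the threshold $k=(d+1)/2+2$ of \cite[Thm.~2.3]{LLLZ} this equals $\frac12+\frac2{d+1}$, which is still smaller than $\alpha_d$.
\end{remark}

\begin{remark}[Size of the weights]
Theorem \ref{th:lip} concerns expressivity. Its proof gives no bound on the size or the precision of the weights. For $d\ge5$ we have $\alpha_d<1$, so Theorem \ref{th:sob}(ii) shows that its conclusion is impossible with uniformly bounded weights.
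\end{remark}

Finally, let $\rho$ and $\rho_\Theta$ solve $\partial_t\rho+\operatorname{div}_x(f\rho)=0$ and $\partial_t\rho_\Theta+\operatorname{div}_x(f_\Theta\rho_\Theta)=0$, with the same initial probability measure $\rho_0$ supported in $K$. The next statement improves \cite[Thm.~2.7]{LLLZ}.

\begin{corollary}\label{cor:trans}
For every $p\in[1,\infty]$, the bounds of Theorems \ref{th:lip}(i) and \ref{th:sob}(i) also hold for $\sup_{t\in[0,T]}\mathbb W_p(\rho(t),\rho_\Theta(t))$, with parameters independent of $\rho_0$.
\end{corollary}

\section{Proof of main results}\label{sec:proofs}

In Sections \ref{s:short}--\ref{s:lip} we assume $d\ge2$, and ``bounded'' numbers of factors, as well as constants $C$, depend only on $d$.

\subsection{Products of boundedly many flows}\label{s:short}
Let $\mathcal V$ be the finite set of fields
\[
0,\quad x,\quad x_ie_j,\quad x_i\one,\quad \sigma(x_i)e_i,\quad\text{and}\quad x_je_i-\sigma(x_i)e_j\ \ (i\ne j).
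\]
Each is positively homogeneous and has the form $H(x)=\sum_iH_i(x_i)$ with $H_i(0)=0$. An \emph{elementary map} is a flow $e^{s(H+u)}$ with $H\in\mathcal V$, $u\in\R^d$ and $s\in\R$.

A class of homeomorphisms is \emph{short} if there is $\ell=\ell(d)$ such that each member is a limit of products of at most $\ell$ elementary maps. We also call the members short, always with a common $\ell$ understood. Shortness is preserved by inverses, by products of boundedly many factors, and by permuting the coordinates. A homeomorphism that is a limit of short maps is short, with the same $\ell$.

A homeomorphism is \emph{axial} if it has compact support and changes only one coordinate.

\begin{lemma}\label{lm:short}
The class of axial homeomorphisms is short.
\end{lemma}

\begin{proof}
Write $x=(x_1,x')$. Call a continuous function $\phi(x')$ short if the shear $S_\phi(x)=x+\phi(x')e_1$ is short. A function of one variable is regarded as a function of $x_2$. Each rule below will be used a bounded number of times.

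\step{1}{Rules}
Affine functions are short. Sums and scalar multiples of short functions are short, and so are their compositions with increasing affine changes of each variable. This follows by composing and inverting shears, and conjugating them by translations and scalings of the axes.

The time-$s$ flow of $(1+\sigma(x_1))e_1$ sends $x_1\in[-s,0]$ to $e^{x_1+s}-1$. Hence there are short maps, acting on $x_1$ only, that agree with $\exp$ on any given compact interval. Their inverses agree with $\log$ on any given compact subset of $(0,\infty)$.

Let $\phi,\psi$ be short, and put $Y_\psi(x)=(e^{\psi(x')}x_1,x')$. On compact subsets of $\{x_1>0\}$, the map $Y_\psi=\exp S_\psi\log$ agrees with a short map. We have
\[
S_{e^\psi\phi}=\Tr_{-be_1}Y_\psi S_\phi Y_{-\psi}\Tr_{be_1},\qquad Y_\psi=S_{-be^\psi}Y_\psi\Tr_{be_1}.
\]
On a given compact set and for large $b$, the right-hand sides use $Y_{\pm\psi}$ only in $\{x_1>0\}$. So $e^\psi\phi$ and $Y_\psi$ are short. The product $\phi\psi=\lim_{\eta\to0}\phi(e^{\eta\psi}-1)/\eta$ is then short as well.

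On $(0,\infty)$, the map $x_1\mapsto(x_1^2+2b)^{1/2}$ is a composition of exponentials, logarithms and affine maps. If $\psi>0$, then
\[
\big((x_1+b\psi)^2+2b\big)^{1/2}-b\psi\longrightarrow x_1+1/\psi\qquad(b\to\infty),
\]
so $1/\psi$ is short.

Finally, let $\phi$ and $h\in\mathcal C^1$ be short functions of one variable. Apply in turn
\[
x_1\mapsto x_1+bh(x_2),\qquad x_2\mapsto x_2-b^{-1}\phi(x_1/b),\qquad x_1\mapsto x_1-bh(x_2).
\]
As $b\to\infty$, the result tends to the shear by $h'(x_2)\phi(h(x_2))$. The case $\phi=1$ shows that $h'$ is short. If $h'>0$, we divide by $h'$ and find that $\phi(h)$ is short. The same holds if $h'\ge0$, by considering $h(s)+\eta s$ and letting $\eta\downarrow0$.

\step{2}{A periodic function}
We work in the $(x_1,x_2)$-plane with $F=(x_2,1-\sigma(x_1))$, whose flow is elementary. It conserves $E=x_2^2/2-x_1+\sigma(x_1)^2/2$. For $E>0$ put $v=\sqrt{2E}$ and $\Gamma(\theta,E)=e^{\theta F}(-E,0)$. Then
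\begin{equation}\label{eq:flight}
\Gamma(\theta,E)=(\theta^2/2-E,\ \theta)\qquad\text{for }|\theta|\le v .
\end{equation}
In $\{x_1>0\}$ the flow is a rotation about $(1,0)$. The orbit is thus periodic, with period $\Pi(E)=2v+2\pi-2\arctan v$, and $\Pi'>0$. Let $\omega=\Pi(8)\in(11,12)$, and let $p(\theta)$ be the second component of $\Gamma(\theta,8)$. We claim that $p$ is short.

For a large integer $j$, set $\eta=1/(j\Pi'(8))$ and $W=e^{-j\omega F}\Tr_{\eta^2e_2}e^{j\omega F}$. Let $\xi$ range over a compact set. By \eqref{eq:flight},
\[
(-8,0)+\eta\xi=\Gamma(\eta\xi_2,E),\qquad E=8-\eta\xi_1+O(\eta^2).
\]
The map $e^{j\omega F}$ sends this point to $\Gamma(\theta_1,E)$, where
\[
\theta_1=\eta\xi_2+j(\omega-\Pi(E))=\xi_1+O(\eta).
\]
The translation changes the energy to $E'=E+\eta^2p(\xi_1)+O(\eta^3)$. It changes the phase by $O(\eta^2)$, as one sees by applying the uniformly Lipschitz map $e^{-\theta_1F}$ and using \eqref{eq:flight}. After $e^{-j\omega F}$ the point is $\Gamma(\theta_2,E')$, where
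\[
\theta_2=\eta\xi_2+j(\Pi(E')-\Pi(E))+O(\eta^2)=\eta(\xi_2+p(\xi_1))+O(\eta^2).
\]
By \eqref{eq:flight}, in the coordinates $\xi$ the map $W$ tends to $(\xi_1,\xi_2+p(\xi_1))$. This proves the claim.

\step{3}{All continuous functions of one variable}
The function $q(\theta)=(\theta-p(\theta))/\omega$ is short and $\mathcal C^1$. It equals $m$ on $m\omega+[-4,4]$ for $m\in\Z$, and $q'>0$ between these intervals. Put $q_i(\theta)=q(\theta-i\omega/4)$ for $i=0,\dots,3$. The function $q_i'(\cdot+\omega/2)$ is positive exactly on the open intervals of length $\omega-8\in(3,4)$ centered at the points $(m+i/4)\omega$, and $q_i=m$ there. Since $\omega/4<3$, these four functions have a positive sum. Dividing by the sum gives a short partition of unity $\chi_0,\dots,\chi_3$.

Let $\phi$ be continuous. By truncation and scaling we may assume $|\phi|\le4$, so that its values are values of $p$. Fix a compact interval and a large $N$. The numbers $e^m$, $m\in\Z$, are rationally independent. By Kronecker's theorem there are $\lambda_i>0$ such that
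\[
|p(\lambda_ie^m)-\phi((m+i/4)\omega/N)|\le1/N
\]
for all $m$ in any prescribed finite set. Hence the functions
\[
\theta\mapsto\sum_{i=0}^3\chi_i(N\theta)\,p\big(\lambda_ie^{q_i(N\theta)}\big)
\]
can be made to converge to $\phi$ on the interval as $N\to\infty$. They are short by Step 1, and so is $\phi$.

\step{4}{Homeomorphisms of one coordinate}
Let $h$ be a smooth increasing diffeomorphism of $\R$. Apply in turn the short shears
\[
x_2\mapsto x_2+bx_1,\qquad x_1\mapsto x_1+h(x_2/b)-x_2/b,\qquad x_2\mapsto x_2-bh^{-1}(x_1).
\]
With $w=x_1+x_2/b$, the result is
\[
\big(h(w)-x_2/b,\ bw-bh^{-1}(h(w)-x_2/b)\big)\longrightarrow\big(h(x_1),\,x_2/h'(x_1)\big)\qquad(b\to\infty).
\]
The map $x_2\mapsto h'(x_1)x_2$ is short by Steps 1 and 3. Therefore $x\mapsto(h(x_1),x')$ is short. By approximation, this holds for every increasing homeomorphism $h$.

\step{5}{Axial maps}
Let $\Phi$ be axial, changing $x_1$, with support in $\{|x_1|<b/2\}$. Put $\Tr=\Tr_{be_1}$ and $A=\prod_{j\ge0}\Tr^j\Phi\Tr^{-j}$, a product with disjoint supports. Then $\Phi=A\Tr A^{-1}\Tr^{-1}$. The maps $A^{\pm1}$ are uniformly continuous and move points by less than $b$.

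Group the tensor-product hat functions of the grid $N^{-1}\Z^{d-1}$ according to the residue $\tau$ of their index modulo $3$. This gives a partition of unity by $3^{d-1}$ functions $\chi_\tau(x')$. Each is a product of functions of one variable, hence short, and is supported on disjoint closed cubes of side $2/N$. We have
\begin{equation}\label{eq:prod}
A\Tr A^{-1}=\prod_\tau AS_{b\chi_\tau}A^{-1}.
\end{equation}

Fix a large box $I\times I'\subset\R\times\R^{d-1}$, where $I$ has endpoints in $b(\Z+\frac12)$. For each $x'$, the first component $A_1(\cdot,x')$ is an increasing homeomorphism of $I$. Consider the finitely many cubes of $\operatorname{supp}\chi_\tau$ that meet $I'$. Using their indices as digits in a large base, we find a sum $\gamma_\tau(x')$ of $d-1$ continuous functions of one variable that is constant on each cube, with values more than $|I|$ apart. For each cube, with center $\bar x'$, let $h_\tau$ act on $I+\gamma_\tau(\bar x')$ as the translate of $A_1(\cdot,\bar x')|_I$. Extend $h_\tau$ by the identity and let it act on $x_1$.

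The map $A_\tau=S_{-\gamma_\tau}h_\tau S_{\gamma_\tau}$ is short. For $x_1\in I$ and $x'$ in the cube centered at $\bar x'$, it sends $x$ to $(A_1(x_1,\bar x'),x')$. The maps $A_\tau S_{b\chi_\tau}A_\tau^{-1}$ and $AS_{b\chi_\tau}A^{-1}$ are both the identity where $\chi_\tau=0$. At the other points of $I\times I'$ lying at least $2b$ from the ends of $I$, they differ by $o(1)$ as $N\to\infty$.

The factors in \eqref{eq:prod} preserve $x'$, move points by at most $3b$, and are equicontinuous in $x_1$, uniformly in $x'$ and $N$. So $\prod_\tau A_\tau S_{b\chi_\tau}A_\tau^{-1}$ converges to $A\Tr A^{-1}$ on any given compact set, provided the box is large enough. Hence $\Phi$ is short.
\end{proof}

\subsection{A periodic field with confined orbits}\label{s:per}
The products in Lemma \ref{lm:short} make long excursions and use several fields. We now run them on a small scale inside one periodic field.

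Let $G(x)=\sum_ig_i(x_i)$, where each $g_i\colon\R\to\R^d$ is continuous, piecewise affine, supported in $\Z+[0,\frac13]$, and satisfies $g_i(s+1)=-g_i(s)$. Then $G$ is $2\Z^d$-periodic and $G(x+\one)=-G(x)$. We require three properties, for some $r>0$.
\begin{enumerate}
\item[(G1)] $g_i'=\one$ just to the right of $0$ and just to the left of $\frac13$.
\item[(G2)] For each $H\in\mathcal V$ there is $s_H$ such that $g_i(s_H+s)=H_i(s)$ for all $i$ and $|s|\le3r$. We put $p_H=s_H\one$.
\item[(G3)] There is $s_*$ such that $\langle G(x),e_i\rangle\ge2$ whenever $x_i=s_*$.
\end{enumerate}
To obtain (G1) and (G2), prescribe $g_i$ on disjoint subintervals of $[0,\frac13]$ and interpolate. For (G3), add to each $g_i$ a tall hat function times $e_i$, supported in a further subinterval. From now on $G$ is fixed and depends only on $d$.

A \emph{letter} is one of the maps
\[
e^{s(G+u)}\ \ (s\in\R,\ u\in Q_1),\qquad \Tr_v\ \ (v\in Q_1),\qquad x\mapsto\lambda x\ \ (\lambda>0),
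\]
and a \emph{word} is a product of letters. By (G3), an orbit of $G+u$ cannot cross $\{x_i\in s_*+2\Z\}$ downwards, nor $\{x_i\in s_*+1+2\Z\}$ upwards. Consequently
\begin{equation}\label{eq:conf}
e^{s(G+u)}(x)\in x+Q_2\qquad\text{for all } s\in\R,\ u\in Q_1,\ x\in\R^d .
\end{equation}
A homeomorphism is \emph{realizable} if it is a limit of words of bounded length whose dilation factors $\lambda$ tend to $1$. This property is preserved by inverses, by products of boundedly many factors, and by limits.

\begin{lemma}[A localized word]\label{lm:c}
There are a word $c$ without dilations and numbers $0<2r_0<a<r$ such that $c$ commutes with the translations by $2\Z^d$, is the identity outside $2\Z^d+Q_r$, and equals $\Tr_{a\one}$ on $Q_{r_0}$.
\end{lemma}

\begin{proof}
Let $s>0$ be small. For $H=x_i\one$, put $b_i=\Tr_{-p_H}e^{sG}\Tr_{p_H}$. On $m+Q_{3r}$, $m\in\Z^d$, the field generating $b_i$ is $(-1)^{m_i}(x_i-m_i)\one$. Define
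\[
c_0(t)=\Tr_{t\one},\qquad c_i(t)=b_i\,c_{i-1}(t)\,b_i^{-1}\,c_{i-1}(-e^{-s}t),\qquad c'=c_d(s).
\]
For small $s$, the word $c'$ acts on $m+Q_{2r}$ as the translation by
\[
s\prod_{i=1}^d\big(e^{(-1)^{m_i}s}-e^{-s}\big)\,\one .
\]
This is a positive multiple of $\one$ if $m\in2\Z^d$, and zero otherwise.

Next let $y\notin\Z^d$, say $y_i\notin\Z$. By (G1) there is $z_i\in(0,\frac13)$ such that $g_i'=\one$ near $z_i$ and $g_i=0$ near $z_i+y_i$. For $j\neq i$, choose $z_j\in[0,1]$ such that $g_j=0$ near both $z_j$ and $z_j+y_j$. Then $G(\cdot+z)$ vanishes near $y$, and near $0$ it is affine with linear part $x\mapsto x_i\one$. By compactness modulo $2\Z^d$, there are $\varepsilon>0$ and finitely many such points $z^1,\dots,z^n$ with the following property: for every $y\notin\Z^d+Q_r$, some $G(\cdot+z^k)$ vanishes on the ball of radius $\varepsilon$ about $y$. Put
\[
\tilde b_k=\Tr_{-z^k}e^{sG}\Tr_{z^k},\qquad c=[\tilde b_n,[\dots,[\tilde b_1,c']\dots]] .
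\]

This is a product of a fixed number of the maps $\tilde b_k^{\pm1}$ and $(c')^{\pm1}$, all of which tend uniformly to the identity as $s\to0$. The product becomes trivial if any one of $c',\tilde b_1,\dots,\tilde b_n$ is replaced by the identity. Let $y\notin2\Z^d+Q_r$. For $s$ small, independently of $y$, the successive images of $y$ stay in a ball on which one of these maps is the identity. Hence $c(y)=y$. Near $0$, each commutator multiplies the translation vector by $e^s-1>0$. We fix $s$ small and then $r_0$ small. Every letter used commutes with the translations by $2\Z^d$.
\end{proof}

The map $c$ preserves each cube $m+Q_r$, $m\in2\Z^d$. The cubes $Q_{r_0}$ and $a\one+Q_{r_0}$ are disjoint and contain no fixed point of $c$, so they lie in the interior of $Q_r$.

\begin{lemma}\label{lm:real}
There is $\delta=\delta(d)\in(0,1)$ such that all maps $\id+v$ with $\sup\|v\|\le\delta$ and $\Lip(v)\le\delta$ are realizable, with a common bound on the length.
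\end{lemma}

\begin{proof}
\textbf{Step 1} (Conjugates of $c$).
Let $\Phi$ be axial and supported in $2\Z^d+Q_r$. We show that $\Phi c\Phi^{-1}$ is realizable.

Fix a finite set $\Lambda\subset2\Z^d$. Lemma \ref{lm:short} gives a product $w$ of boundedly many elementary maps that is as close to $\Phi$ on $\Lambda+Q_{2r}$ as we wish. In particular we may assume $w(m+Q_{2r})\subset m+Q_{3r}$ for $m\in\Lambda$. Replace each factor $e^{s(H+u)}$ of $w$ by $\Tr_{-p_H}e^{s(G+\kappa u)}\Tr_{p_H}$, and call the result $\hat w$. Choose $\kappa>0$ so small that every $\kappa u$ lies in $Q_1$, and that all orbit segments traced by $w$ from $\Lambda+Q_{2r}$ lie in $\kappa^{-1}Q_{3r}$. By (G2), periodicity and homogeneity,
\[
\hat w(m+\kappa\xi)=m+\kappa w(\xi)\qquad(m\in2\Z^d,\ \xi\in\Lambda+Q_{2r}).
\]
Now take $H(x)=x$ and $e^s=\kappa/(1+\kappa)$. Let $U$ be $\Tr_{-p_H}e^{sG}\Tr_{p_H}$ followed by the dilation by $1+\kappa$. For $m\in2\Z^d$ and $\xi\in m+Q_{3r}$,
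\[
U(\xi)=(1+\kappa)m+\kappa(\xi-m)=m+\kappa\xi .
\]
In other words, $U$ records the global position of a point on a small scale inside its own cell. It follows that $U^{-1}\hat wU=w$ on $\Lambda+Q_{2r}$.

We thus obtain words $w_\nu$ of bounded length, with dilation factors tending to $1$, that converge to $\Phi$ uniformly on each cube $m+Q_{2r}$, $m\in2\Z^d$. We claim that $w_\nu cw_\nu^{-1}\to\Phi c\Phi^{-1}$ on all of $\R^d$. Let $x$ range over a compact set. By \eqref{eq:conf}, the points $y=w_\nu^{-1}(x)$ stay bounded.
\begin{itemize}
\item If $y\in m+Q_{2r}$ for some $m\in2\Z^d$, then $c(y)$ lies in the same cube and $x=\Phi(y)+o(1)$. So $w_\nu c(y)=\Phi c\Phi^{-1}(x)+o(1)$, uniformly.
\item Otherwise $w_\nu cw_\nu^{-1}(x)=x$. Since $w_\nu\to\id$ on the boundary of $m+Q_{2r}$, a degree argument gives $w_\nu(m+Q_{2r})\supset m+Q_r$ for large $\nu$ and the finitely many relevant $m$. Hence $x\notin2\Z^d+Q_r$, and $\Phi c\Phi^{-1}(x)=x$ as well.
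\end{itemize}

\step{2}{Axial maps with small support}
Let $\Phi$ be axial and supported in $\Lambda+Q_{r_0}$, with $\Lambda\subset2\Z^d$ finite. Given $\varepsilon>0$, choose a map $\Psi$, axial along the same axis and supported in $\Lambda+Q_r$, that is the identity on $\Lambda+Q_{r_0}$ and squeezes each cube $m+a\one+Q_{r_0}$, $m\in\Lambda$, to width at most $\varepsilon$ along that axis. By Step 1, the map
\[
\big((\Psi\Phi)c(\Psi\Phi)^{-1}\big)\big(\Psi c\Psi^{-1}\big)^{-1}=\Psi[\Phi,c]\Psi^{-1}
=\Phi\,\big(\Psi\Tr_{a\one}\Phi^{-1}\Tr_{-a\one}\Psi^{-1}\big)
\]
is realizable. The last factor is axial, preserves each squeezed cube, and is the identity elsewhere. It therefore moves points by at most $\varepsilon$. Letting $\varepsilon\to0$ shows that $\Phi$ is realizable.

\step{3}{Fragmentation}
By using cutoffs and passing to the limit, we may assume that $v$ has compact support and $\Lip(v)\le2\delta$. Fix a finite, smooth, $2\Z^d$-periodic partition of unity $(\chi_j)$, with $\chi_j$ supported in $y_j+2\Z^d+Q_{r_0/2}$ for some $y_j\in Q_1$. Order the terms of $v=\sum_{i,j}\chi_jv_ie_i$, and let $\Phi_l$ be the identity plus the first $l$ terms. If $\delta\le r_0/2$ is small enough, then $\Lip(\Phi_l-\id)\le\frac12$, so each $\Phi_l$ is a homeomorphism. If the $l$-th term is $\chi_jv_ie_i$, then
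\[
\Phi_l\Phi_{l-1}^{-1}(y)=y+(\chi_jv_i)(\Phi_{l-1}^{-1}(y))\,e_i .
\]
This map is axial and supported in $y_j+2\Z^d+Q_{r_0}$. It is realizable by Step 2, after conjugation by $\Tr_{y_j}$. The product of these boundedly many maps is $\id+v$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lip}}\label{s:lip}
Steps 1--3 prove (i), and Step 4 proves (ii).

\step{1}{Discretization}
Composing $f$ with the projection onto the closed ball of radius $M$ preserves Assumption \ref{a1} and the trajectories from $K$. So we assume $\|f\|\le M$. Take a positive integer $J\ge LT/\log(1+\delta)$, put $h=(R+MT)/(\delta J)$, and use the variable $y=x/h$. The true trajectories stay in $Q_J$. The flow $\Phi_j$ over the $j$-th time interval of length $T/J$ satisfies
\[
\sup\|\Phi_j-\id\|\le\frac{MT}{Jh}\le\delta,\qquad \Lip(\Phi_j-\id)\le e^{LT/J}-1\le\delta .
\]
By Lemma \ref{lm:real} and the continuity of composition, there are words $w_1,\dots,w_J$ of bounded length, with dilation factors within $1/J$ of $1$, such that
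\[
\|w_j\cdots w_1-\Phi_j\cdots\Phi_1\|\le1\quad\text{on }K/h,\qquad 1\le j\le J .
\]
Perform the flow letters along their orbits, and the other letters, which we call jumps, along straight segments. A dilation moves $y$ by at most $\|y\|/J$. Together with \eqref{eq:conf}, this shows that the points issued from $K/h$ stay within distance $C$ of their position at the start of the current word.

\step{2}{A single equation}
Append to each word a trivial factor $e^{-sG}e^{sG}$, so that the absolute values of its flow times add up to a common number $S$. The identity
\[
e^{-s(G+u)}=\Tr_{-\one}\,e^{s(G-u)}\,\Tr_{\one}
\]
makes all flow times nonnegative. Add trivial translations so that each word has the same number $n\le C$ of jumps. For small $\tau>0$, put $\mu=S/(T/J-n\tau)$ and consider
\begin{equation}\label{eq:ctrl}
\dot y=\mu G(y)+a(t)y+b(t).
\end{equation}
The letters of $w_j$ are performed in order during the $j$-th time interval, as follows.
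\begin{itemize}
\item For $e^{s(G+u)}$, take $(a,b)=(0,\mu u)$ for a time $s/\mu$.
\item For $\Tr_v$, take $(a,b)=(0,v/\tau)$ for a time $\tau$.
\item For the dilation by $\lambda$, take $(a,b)=(\tau^{-1}\log\lambda,0)$ for a time $\tau$.
\end{itemize}
The flow letters are exact. As $\tau\to0$ the field $\mu G$ stays bounded, so its effect during the jumps vanishes. There are finitely many letters, each Lipschitz. Hence, for small $\tau$, the solution of \eqref{eq:ctrl} with $y(0)=z_0/h$ satisfies $\|y(t)-\z_{z_0}(t)/h\|\le C$ for all $(z_0,t)\in K\times[0,T]$. Fix such a $\tau$.

\step{3}{Counting neurons}
These solutions stay at distance at least $1$ from the boundary of a cube $Q_{CJ}$. On this cube each $g_i$ has $O(J)$ breakpoints, so $\mu G$ agrees with a network of width $O(J)$. The step functions $a,b$ have $O(J)$ discontinuities. Thus each component of $a(t)y+b(t)$ is an affine function of $y$ plus $O(J)$ multiples of terms $\xi\,1_{\{t>t_*\}}$, with $\xi\in\{1,y_1,\dots,y_d\}$. Replace each such term by
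\[
\sigma\big(N(t-t_*)+\xi\big)-\sigma\big(N(t-t_*)\big).
\]
On the cube, this changes the field by an amount bounded independently of $N$, and only when $|t-t_*|\le CJ/N$. By Gr\"onwall's lemma, the solutions change by less than $1$ when $N$ is large.

Returning to $x=hy$, we have an SA-NODE of width at most $CJ$ and error at most $Ch$. The choice $J=\lfloor P/C\rfloor$ proves (i).

\step{4}{Lower bound}
Put $J=d(d+1)P+1$ and divide $K\times[0,T]$ into $J^{d+1}$ congruent boxes. Rescale the boxes to unit cubes. A hyperplane is then a graph over some coordinate hyperplane with partial slopes at most $1$ in absolute value, so it meets the interiors of at most $(d+1)J^d$ boxes. The kinks of $f_\Theta$ lie on at most $dP$ hyperplanes. Therefore $f_\Theta$ is affine on one of the boxes, say $(z_0+Q_{R/J})\times[t_0,t_0+T/J]$.

Let $m=d+3$, $\tau=T/(2mJ)$ and $\varepsilon=\frac12\min\{M\tau,R/J\}$. Choose a smooth $\zeta\colon\R\to[0,1]$ with $|\zeta'|\le2/\tau$ such that, for integers $j$, $\zeta(j\tau)=1$ if $j\equiv1\pmod m$ and $\zeta(j\tau)=0$ otherwise. The field $f=\varepsilon\zeta'(t)e_1$ is bounded by $M$ and does not depend on $\Theta$. Its trajectories are $\z_{z_0}(t)=z_0+\varepsilon\zeta(t)e_1$.

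Suppose that $\Err(f,\Theta)<\varepsilon/m$. Then $\x_{z_0}$ stays in $z_0+Q_{R/J}$. On $[t_0,t_0+T/J]$, the vector $(\x_{z_0}(t),t,1)$ therefore solves a linear system with constant coefficients in $\R^{d+2}$. It follows that the $m\times m$ matrix
\[
\big(\langle\x_{z_0}(t_0+(i+j)\tau)-z_0,\ e_1\rangle\big)_{0\le i,j<m}
\]
has rank at most $d+2<m$. But its entries differ by less than $\varepsilon/m$ from those of $\varepsilon$ times a permutation matrix, so it is invertible. This contradiction gives $\Err\ge\varepsilon/m$, which proves (ii). \qed

\subsection{Approximation along trajectories}
Now let $d\ge1$, $n=d+1$ and $k=d/2+2=(n+3)/2$, and let $f$ satisfy Assumptions \ref{a1}--\ref{a2}. Constants may depend on $T,K,f$ and on the exponents chosen. Enlarge $K$ to a cube. Let $\Omega\subset\R^n$ be a bounded open cube that contains all the curves $(\z_{z_0}(t),t)$, and extend $f$ from $\Omega\cap\{0\le t\le T\}$ to an element of $\mathcal H^k(\R^n;\R^d)$.

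Let $\mu$ be the uniform probability measure on $\mathbb S^n$, and put $\sigma_\theta(y)=\sigma(\langle\theta,(y,1)\rangle)$. We use the following representation.

\begin{theorem}[{\cite[Thm.~2.3]{LMX}}]\label{th:rep}
The operator $\phi\mapsto\int_{\mathbb S^n}\phi(\theta)\sigma_\theta\,d\mu(\theta)$ maps $\mathbb L^2(\mu)$ boundedly onto $\mathcal H^{(n+3)/2}(\Omega)$.
\end{theorem}

For an interval $I\subset[0,T]$, define $\Lambda_{z_0,I}(F)=\int_IF(\z_{z_0}(s),s)\,ds$.

\begin{lemma}\label{lm:rank}
Let $0<\beta<\alpha_d-\frac12$, and let $N=2^{nJ}$ with $J\ge1$ an integer. There is a space $\mathcal M$ of signed measures on $\overline\Omega$, of dimension at most $CN\log N$, with the following property. For each $(z_0,t)\in K\times[0,T]$ there is $\nu\in\mathcal M$ such that, for all $F$,
\[
|\Lambda_{z_0,[0,t]}(F)-\nu(F)|\le C\min\big\{N^{-\beta}\|F\|_{\mathcal H^k(\Omega)},\ N^{\frac12-\beta}\Lip(F)\big\}.
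\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ such that $\beta<\min\{(1+\gamma)/d,\,(\frac32+\gamma)/n\}$. The Sobolev embeddings give
\begin{equation}\label{eq:emb}
\mathcal H^k(\R^n)\subset\mathcal C^{1,1/2}(\R^n),\qquad
\mathcal H^k(\R^n)\subset\mathbb L^2(\R;\mathcal H^k(\R^d))\subset\mathbb L^2(\R;\mathcal C^{1,\gamma}(\R^d)).
\end{equation}
Applied to $f$, together with the variational equation and Gr\"onwall's lemma, they show that $z_0\mapsto\z_{z_0}(s)$ is bounded in $\mathcal C^{1,\gamma}(K)$, uniformly in $s$. Applied to an extension of $F$, together with the Cauchy--Schwarz inequality in time, they give
\begin{equation}\label{eq:arc}
\|z_0\mapsto\Lambda_{z_0,I}(F)\|_{\mathcal C^{1,\gamma}(K)}\le C|I|^{1/2}\|F\|_{\mathcal H^k(\Omega)} .
\end{equation}
The same function of $z_0$ has Lipschitz constant at most $C|I|\Lip(F)$.

Split $[0,t]$ into dyadic subintervals of $[0,T]$, at most one from each generation $0\le j\le J$, and a remainder of length at most $T2^{-J}$.

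For an interval $I$ of generation $j$, replace $\Lambda_{z_0,I}$ by its piecewise multilinear interpolant in $z_0$, on a grid of $K$ with mesh comparable to $h_j=(2^j/N)^{1/d}$. The whole generation uses at most $C2^jh_j^{-d}=CN$ fixed measures. By \eqref{eq:arc}, the error is at most
\[
C\min\big\{2^{-j/2}h_j^{1+\gamma}\|F\|_{\mathcal H^k(\Omega)},\ 2^{-j}h_j\Lip(F)\big\}.
\]
On the remainder, replace $F$ by its piecewise multilinear interpolant on a grid of $\overline\Omega$ with $N$ cells. This uses $CN$ fixed point masses. By \eqref{eq:emb}, the error is at most
\[
C\min\big\{2^{-5J/2}\|F\|_{\mathcal H^k(\Omega)},\ 2^{-2J}\Lip(F)\big\}.
\]
Let $\mathcal M$ be the span of all the measures used.

The sequence $2^{-j/2}h_j^{1+\gamma}$ is geometric, with end values $N^{-(1+\gamma)/d}$ and $N^{-(3/2+\gamma)/n}$, and $2^{-5J/2}=N^{-5/(2n)}$. Summing gives the first bound. For the second, each of $2^{-j}h_j$ and $2^{-2J}$ is at most $N^{-1/d}$, and $\beta<\alpha_d-\frac12\le\frac12+\frac1d$.
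\end{proof}

\begin{lemma}[Quadrature]\label{lm:quad}
Let $V\subset\mathcal C(\mathbb S^n)$ have dimension $D\ge1$, and let $\|\phi\|_{\mathbb L^2(\mu)}=1$. Let $\mathcal U\subset\mathcal C(\mathbb S^n)$ be finite. Suppose that each $u\in\mathcal U$ can be written as $u=v+\tilde u$, with $v\in V$, $\|\tilde u\|_{\mathbb L^2}\le\varepsilon$ and $\|\tilde u\|_{\mathbb L^\infty}\le\sqrt D\,\varepsilon$. Then there are at most $CD\log(2D|\mathcal U|)$ nodes $\theta_i$, and weights with $\sum_i|w_i|\le11$, such that
\[
\Big|\int u\phi\,d\mu-\sum_iw_iu(\theta_i)\Big|\le\frac{\varepsilon}{\sqrt D}\qquad\text{for all }u\in\mathcal U .
\]
\end{lemma}

\begin{proof}
Let $b=(b_1,\dots,b_D)$ be an orthonormal basis of $V$, and put $\varrho=\frac13(1+\phi^2+\|b\|^2/D)$. Draw two independent samples of size $m$ from the probability measure $\varrho\,d\mu$. For $l=1,2$, let $\langle u,v\rangle_{(l)}$ be the average of $uv/\varrho$ over the $l$-th sample, with seminorm $\|\cdot\|_{(l)}$.

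The random matrix $bb^\top/\varrho$ is positive semidefinite, has mean the identity, and has norm at most $3D$. By the matrix Chernoff inequality \cite{tropp}, outside an event of probability $4De^{-cm/D}$,
\[
\tfrac12\|v\|_{\mathbb L^2}^2\le\|v\|_{(l)}^2\le\tfrac32\|v\|_{\mathbb L^2}^2\qquad(v\in V,\ l=1,2).
\]
The variable $\tilde u^2/\varrho$ lies in $[0,3D\varepsilon^2]$ and has mean at most $\varepsilon^2$. By Bernstein's inequality, $\|\tilde u\|_{(1)}^2\le2\varepsilon^2$ for all $u\in\mathcal U$, outside an event of probability $|\mathcal U|e^{-cm/D}$.

Condition on a first sample with these properties. Let $\pi$ be the projection onto $V$ that is orthogonal for $\langle\cdot,\cdot\rangle_{(1)}$. Then $\|\pi\tilde u\|_{\mathbb L^2}\le2\varepsilon$. So the residual $e=u-\pi u=\tilde u-\pi\tilde u$ satisfies
\[
\|e\|_{\mathbb L^2}\le3\varepsilon,\qquad |e|\le\sqrt D\,\varepsilon+2\varepsilon\|b\|\le3\varepsilon\sqrt{3D\varrho}.
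\]
Since $\phi^2\le3\varrho$, the variable $e\phi/\varrho$ is bounded by $9\sqrt D\,\varepsilon$ and has second moment at most $27\varepsilon^2$. Bernstein's inequality for the second sample gives
\[
\Big|\langle e,\phi\rangle_{(2)}-\int e\phi\,d\mu\Big|\le\frac\varepsilon{\sqrt D}\qquad(u\in\mathcal U),
\]
outside an event of probability $2|\mathcal U|e^{-cm/D}$. For $m=\lceil CD\log(2D|\mathcal U|)\rceil$, all these properties hold together with positive probability. The rule
\[
\mathcal Q(u)=\int(\pi u)\phi\,d\mu+\langle u-\pi u,\phi\rangle_{(2)}
\]
then has the required accuracy, and it is a linear combination of at most $2m$ values of $u$.

If these values lie in $[-1,1]$, then $\|u\|_{(l)}\le\sqrt3$, $\|\pi u\|_{\mathbb L^2}\le\sqrt6$ and $\|\pi u\|_{(2)}\le3$. As $\|\phi\|_{(2)}\le\sqrt3$, we get $|\mathcal Q(u)|\le\sqrt6+\sqrt3(\sqrt3+3)<11$. This bounds $\sum_i|w_i|$.
\end{proof}

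\subsection{Proof of Theorem \ref{th:sob}}
Steps 1--2 prove (i), and Step 3 proves (ii).

\step{1}{Choice of the network}
Fix $\beta>0$ with $\alpha<\frac12+\beta<\alpha_d$, and let $N=2^{nJ}$. Put $u_{z_0,t}(\theta)=\Lambda_{z_0,[0,t]}(\sigma_\theta)$. Let $V$ consist of the functions $\theta\mapsto\nu(\sigma_\theta)$ with $\nu\in\mathcal M$. Enlarge $V$ if necessary, so that its dimension satisfies $N\le D\le CN\log N$.

Let $\nu$ be given by Lemma \ref{lm:rank}, and put $\tilde u(\theta)=u_{z_0,t}(\theta)-\nu(\sigma_\theta)$. Each $\sigma_\theta$ is $1$-Lipschitz, so $\|\tilde u\|_{\mathbb L^\infty}\le CN^{1/2-\beta}$. For $\psi\in\mathbb L^2(\mu)$, Fubini's theorem and Theorem \ref{th:rep} give
\[
\Big|\int\tilde u\psi\,d\mu\Big|=\Big|(\Lambda_{z_0,[0,t]}-\nu)\Big(\int\psi(\theta)\sigma_\theta\,d\mu\Big)\Big|\le CN^{-\beta}\|\psi\|_{\mathbb L^2}.
\]
Hence $\|\tilde u\|_{\mathbb L^2}\le CN^{-\beta}$.

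By Theorem \ref{th:rep}, each component of $f$ equals $\int\phi_j(\theta)\sigma_\theta\,d\mu$ on $\Omega$, for some $\phi_j\in\mathbb L^2(\mu)$. Apply Lemma \ref{lm:quad} to each nonzero $\phi_j$, after normalization, with $\varepsilon=CN^{-\beta}$. Take for $\mathcal U$ the functions $u_{z_0,t}$, with $(z_0,t)$ in a grid of mesh $N^{-2}$. Use the resulting sum $\sum_iw_i\sigma_{\theta_i}$ as the $j$-th component of $f_\Theta$. The width is at most $CN\log^2N$, we have $\|\Theta\|\le C$, and on the grid
\begin{equation}\label{eq:int}
\Big\|\int_0^t(f_\Theta-f)(\z_{z_0}(s),s)\,ds\Big\|\le CN^{-\frac12-\beta}.
\end{equation}
The left-hand side is $C$-Lipschitz in $(z_0,t)$, and $\alpha_d<2$. So \eqref{eq:int} holds on all of $K\times[0,T]$.

\step{2}{Error of the trajectories}
We have
\[
\x_{z_0}(t)-\z_{z_0}(t)=\int_0^t\big(f_\Theta(\x_{z_0}(s),s)-f_\Theta(\z_{z_0}(s),s)\big)ds+\int_0^t(f_\Theta-f)(\z_{z_0}(s),s)\,ds .
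\]
Since $\Lip(f_\Theta)\le C$, estimate \eqref{eq:int} and Gr\"onwall's lemma give $\Err\le CN^{-1/2-\beta}$. For large $P$, take the largest $N=2^{nJ}$ with $CN\log^2N\le P$. The logarithm is absorbed because $\frac12+\beta>\alpha$. For the remaining $P$, take $f_\Theta=0$. This proves (i).

\step{3}{Lower bound}
The best error is nonincreasing in $P$, so it suffices to treat large $P$. Let $\|\Theta\|\le B$, and normalize the inner parameters of each unit to lie on $\mathbb S^n$. The outer weights then have $\ell^1$-norm at most $B$, and the trajectories from $K$ stay in a fixed ball. By Gr\"onwall's lemma, two such networks whose parameters differ by at most $\eta$ have flows within $CP\eta$ of each other. Hence these flows admit a $P^{-2}$-net in $\mathcal C(K\times[0,T];\R^d)$ with at most $\exp(CP\log P)$ elements.

Let $l\in\{d,d+1\}$. Put $y=x$ if $l=d$, and $y=(x,t)$ if $l=d+1$. Let $\psi\colon\R^l\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^l$, and equal to $1$ on $[-\frac14,\frac14]^l$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,T]$. For small $h$, consider the fields
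\[
f_\omega(x,t)=c_0h^k\chi(t)\sum_m\omega_m\,\psi(y/h-m)\,e_1,\qquad\omega_m\in\{0,1\}.
\]
The sum runs over the $m\in\Z^l$ whose cells lie in $K$ (for $l=d$) or in $K\times[0,T]$ (for $l=d+1$). There are at least $2^{ch^{-l}}$ such fields. By interpolation between integer orders, they lie in the unit ball of $\mathcal H^k$ for a small $c_0$ independent of $h$.

Their trajectories move by $O(h^k)=o(h)$. Suppose that $\omega_m\ne\omega'_m$, and start both systems at the spatial center of the cell $m$. The two velocities differ by $\pm c_0h^ke_1$, with a fixed sign, during all of $[0,T]$ if $l=d$, and during an interval of length $h/2$ if $l=d+1$. At one end of that interval, the trajectories are therefore at least $\Delta=ch^{k+l-d}$ apart.

We have
\[
\frac kd=\frac12+\frac2d,\qquad\frac{k+1}{d+1}=\frac12+\frac5{2(d+1)},
\]
so we can choose $l$ with $(k+l-d)/l=\alpha_d$. Take $h^{-l}=C'P\log P$, with $C'$ so large that there are more fields than elements of the net. Then $\Delta=c'(P\log P)^{-\alpha_d}$, and $P^{-2}<\Delta/4$ for large $P$. If every $f_\omega$ could be tracked with error at most $\Delta/4$, two of their flows would lie at distance less than $\Delta/2$ from the same element of the net. This is impossible, and (ii) follows. \qed

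\subsection{Proof of Corollary \ref{cor:trans}}
Both fields are Lipschitz in space. So $\rho(t)$ and $\rho_\Theta(t)$ are the images of $\rho_0$ under $z_0\mapsto\z_{z_0}(t)$ and $z_0\mapsto\x_{z_0}(t)$, as in \cite[Sec.~3.4]{LLLZ}. The image of $\rho_0$ under the pair of these maps is a coupling supported on pairs at distance at most $\Err(f,\Theta)$. Hence $\mathbb W_p(\rho(t),\rho_\Theta(t))\le\Err(f,\Theta)$. \qed

\section{Conclusions and future works}\label{sec:concl}
An SA-NODE can follow a flow more accurately than its network can approximate the underlying field. For fields that are Lipschitz in space and $d\ge2$, the worst-case error has exact order $P^{-1}$. For fields in $\mathcal H^{d/2+2}$ and bounded weights, the exact exponent is $\alpha_d$.

Several questions remain open. Theorem \ref{th:lip}(i) does not cover $d=1$, and our proof gives a constant $C_d$ that grows at least exponentially with $d$. The lower bound in Theorem \ref{th:lip}(ii) uses fields that oscillate in time, so unrestricted weights may allow a rate faster than $P^{-1}$ for Sobolev fields in high dimension. We have not determined the logarithmic factors in Theorem \ref{th:sob}, nor the optimal exponent for fields smoother than $\mathcal H^{d/2+2}$. Finally, for $d\ge5$ it would be useful to know how fast the weights must grow to reach a given exponent between $\alpha_d$ and $1$.

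\end{document}
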